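# Ranking and Sizing Observation Incentives in Multi-Decision Causal Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known complete criteria tell us whether an observation can have positive value in a causal influence diagram. We answer two finer questions from the graph. First, can one pattern of observations ever be worth more than another? We give a sound and complete polynomial-time criterion for any two soluble patterns, with any number of decisions and utility nodes. Neither pattern needs to contain the other. Second, which numbers can the values of all soluble patterns take simultaneously? Under a connectivity condition met by single-decision diagrams, single-utility diagrams and Markov decision processes, every assignment of numbers that strictly respects the graphical ranking is attained exactly.

## 1 Introduction

Everitt, Ortega, Barnes and Legg (2019) characterized the nodes that an agent with a single decision can have an incentive to observe. Van Merwijk, Carey and Everitt (2022) extended this to links from chance nodes in *soluble* multi-decision diagrams, a class that includes all diagrams with perfect recall. Both theorems compare two graphs that differ in one link, and both say only whether the difference in value can be positive.

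Designers often face other comparisons. They may replace a sensitive input by a different one, or reveal one variable earlier and another later. They may also ask whether a bound on one incentive implies a bound on another.

Call a specification of what each decision observes a *pattern*. We define a procedure that eliminates the decisions from last to first, looking for a *gap*: relevant information that pattern $A$ supplies and pattern $B$ fails to screen off.

> **Main result 1 (Ranking).** *For soluble patterns $A$ and $B$, some parameterization makes $A$ strictly better than $B$ if and only if the procedure finds a gap. The same holds for an insoluble $A$ obtained by adding links to a soluble $B$ (Theorem 1).*

The observation incentive criterion of Everitt et al. is the case of one decision and one link. The setting of van Merwijk et al. also reduces to this theorem (Appendix B.4). The construction in the proof further extends the intervention incentive criterion of Everitt et al. to all soluble diagrams (Corollary 2).

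Our second result describes the possible magnitudes.

> **Main result 2 (Sizes).** *Suppose the utility nodes are linked through shared decisions. Assign a number to every soluble pattern, in strict agreement with the graphical ranking. Then a single parameterization has exactly these numbers as its optimal values (Theorem 3).*

So in these diagrams the ranking generates every valid linear inequality between values of information.

**Outline.** Section 2 fixes notation. Sections 3 and 4 present the two results, each with an example and an application. Sections 5 to 7 cover earlier work, limitations and conclusions. The proofs are in Appendix B.

## 2 Background

Every node counts as its own ancestor and descendant. The *family* of a node consists of the node and its parents. The *moral graph* of an ancestrally closed set $S$ joins two nodes when they lie in the family of a common member of $S$. Disjoint sets $X$ and $Y$ are d-separated by a third set $Z$ exactly when $Z$ separates them in the moral graph of the ancestors of $X\cup Y\cup Z$ (Lauritzen et al., 1990).

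### 2.1 Skeletons and Patterns

**Definition 1 (Skeleton and pattern).** A *skeleton* $G$ is a finite directed acyclic graph with chance nodes, parentless decision nodes $D_1,\dots,D_n$, and at least one utility node. A *pattern* is a tuple $A=(A_1,\dots,A_n)$ of node sets such that $A_t$ contains no descendant of $D_t,\dots,D_n$. The causal influence diagram $G[A]$ is obtained by adding an information link from each node of $A_t$ to $D_t$. We write $A\supseteq B$ if $A_t\supseteq B_t$ for all $t$.

The graph $G[A]$ is acyclic, and every causal influence diagram has this form once its decisions are numbered topologically. We take utility nodes to be childless and unobserved. Appendix A shows that this loses nothing.

**Definition 2 (Value).** A *parameterization* $P$ gives every node a finite domain, real for utility nodes, and every non-decision node a distribution conditional on its parents. An *$A$-policy* gives each $D_t$ a distribution conditional on $A_t$. The *value* $V_P(A)$ is the largest expected sum of utilities over all $A$-policies.

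Only expected utilities matter, so we treat each utility node as a function of its parents. A node $X$ has an *observation incentive* at $D_t$ if the value is larger with $X$ in $A_t$ than without it.

### 2.2 Screening and Solubility

**Definition 3 (Screening).** Given patterns $A,B$ and a decision $D_t$, let

- $\mathbf U$ be the utility nodes descending from $D_t$ in $G[A]$;
- $S$ be the ancestors of $\mathbf U$ in $G[A]$;
- $K$ be the nodes joined to $\mathbf U$, in the moral graph of $S$, by a path that avoids $B_t\cup\{D_t\}$.

Then $B$ *screens* $A$ at $D_t$ if $K$ is disjoint from $A_s\cup\{D_s\}$ for every $s\le t$ with $D_s\in S$.

**Definition 4 (Soluble and coordinated patterns).** A pattern is *soluble* if it screens itself at every decision. A pattern $A$ is *coordinated* if, whenever two decisions have a common utility descendant in $G[A]$, one is an ancestor of the other.

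Perfect recall implies solubility. Solubility implies coordination: if $s<t$, a directed path from $D_s$ to a utility descendant of $D_t$ must meet the family of $D_t$.

This is the usual notion of solubility (Lauritzen and Nilsson, 2001), in moral graph form. The usual definition adds a policy parent to each decision. It requires, for some ordering of the decisions, that the family of each decision d-separates its utility descendants from the earlier policy parents.

Fixing the ordering is no restriction. In a soluble graph, suppose the policy parent of $D'\neq D$ is d-connected to a utility descendant $U$ of $D$, given the family of $D$. Then $D'$ is an ancestor of $U$. Unless $D$ is an ancestor of $D'$, a directed path from $D$ to $U$ gives the reverse d-connection as well, and no ordering works. So every topological ordering works.

## 3 Ranking Observation Patterns

This section asks when $V_P(A)\le V_P(B)$ holds for every $P$.

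### 3.1 Introductory Example

A clinic makes two treatment decisions for a patient with condition $\Theta$. A device with calibration $X$ produces a reading $Y$. The skeleton is
$$X\to Y\leftarrow\Theta\to U,\qquad D_1\to U\leftarrow D_2 .$$
Consider three patterns with perfect recall.

| Pattern | Known at $D_1$ | Newly known at $D_2$ |
|---|---|---|
| $A$ | calibration $X$ | reading $Y$ |
| $B$ | reading $Y$ | condition $\Theta$ |
| $B'$ | reading $Y$ | calibration $X$ |

Pattern $A$ can beat $B'$, because the calibration may show whether it pays to wait for the reading. It can never beat $B$. Pooling $A$ with $B$ and pruning useless links does not reveal this, since $X$ can be useful at $D_1$ when $Y$ is known.

### 3.2 Definition and Graphical Criterion

**Definition 5 (Comparison procedure).** To compare $A$ with $B$, set $G_n=G$. For $t=n,\dots,1$, perform *stage $t$* on the skeleton $G_t$, whose decisions are $D_1,\dots,D_t$:

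1. Compute the sets of Definition 3 for $D_t$ in $G_t$, and call them $\mathbf U_t,S_t,K_t$.
2. If $B$ does not screen $A$ at $D_t$, report a *gap* and stop.
3. Let $R_t$ be the nodes of $B_t$ adjacent to $K_t$ in the moral graph of $S_t$.
4. Form $G_{t-1}$ by deleting all descendants of $D_t$ and adding a utility node $\bar U_t$. Its parents are the surviving nodes of $K_t\cup R_t$.

Write $A\preceq B$ if no gap is reported.

Each stage takes a few graph searches, and the number of nodes never grows. The procedure therefore runs in polynomial time.

**Theorem 1 (Ranking criterion).** *Let $A$ and $B$ be patterns on a skeleton $G$.*

1. *If $A\preceq B$, then $V_P(A)\le V_P(B)$ for every parameterization $P$.*
2. *Suppose that $B$ is soluble, and that $A$ is coordinated or $A\supseteq B$. If $A\not\preceq B$, then $V_P(A)>V_P(B)$ for some $P$.*

In particular, $\preceq$ is a preorder on soluble patterns.

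### 3.3 How to Use and Interpret the Criterion

**Method.** Compare $A$ with $B$ in the clinic example. Stage 2 gives $K_2=\{U\}$, so $\bar U_2$ has parents $\Theta$ and $D_1$. At stage 1 the reading $Y$ lies outside $S_1$, so no moral edge joins $X$ to $\Theta$. There is no gap.

Against $B'$, stage 2 gives $K_2=\{U,\Theta\}$ and $R_2=\{X,Y,D_1\}$. Now $X$ is a parent of $\bar U_2$, and stage 1 reports a gap.

**Unobserved nodes.** To test whether a soluble diagram $G[B]$ admits an observation incentive on an unobserved node, add the link to obtain $A$. The enlarged diagram may be insoluble. With one decision, there is a gap exactly when the node is d-connected to a utility descendant of $D_1$ given $B_1\cup\{D_1\}$. This is the criterion of Everitt et al. (2019).

**Several utility nodes.** Utility nodes cannot be examined one at a time. Take
$$X\to Y\leftarrow\Theta\to U_1,\qquad Y\to U_2,\qquad U_1\leftarrow D_1\to U_2 .$$
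For either utility alone, observing $Y$ is at least as good as observing $X$. For their sum there is a gap.

To see why, let $X$ be a uniform sign, let $\Theta$ be uniform on $\{1,\dots,N\}$, and let $Y=X-\Theta$. Let $D_1$ be a sign, with $U_1=D_1\Theta$ and $U_2=D_1Y$. The total utility is $D_1X$. Observing $X$ earns $1$, while observing $Y$ earns at most $2/N$.

### 3.4 Application to Intervention Incentives

A non-decision node has an *intervention incentive* if changing its conditional distribution can raise the value. Comparing a soluble $B$ with itself never gives a gap (Lemma 5), and produces a reduced pattern $R=(R_1,\dots,R_n)$.

**Corollary 2 (Multi-decision intervention incentive criterion).** *Let $B$ be soluble. A non-decision node $X$ has an intervention incentive in some parameterization of $G[B]$ if and only if $G[R]$ has a directed path from $X$ to a utility node.*

## 4 Sizes of Observation Incentives

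This section asks which lists of values a skeleton permits.

### 4.1 Introductory Example

Suppose the utility of a single decision depends on $\Theta$, and two sensors $X_1,X_2$ each have $\Theta$ as their only parent. Write $v$ for the gain over observing nothing. Theorem 1 gives
$$0\le v(X_i)\le v(X_1,X_2)\le v(\Theta).$$
One might expect the conditional independence of the sensors to impose further inequalities. The next theorem shows that it does not. For instance, the values of $X_1$, $X_2$, the pair and $\Theta$ can be exactly $1$, $2$, $100$ and $101$.

### 4.2 Definition and Graphical Criterion

**Definition 6 (Profile).** Let $\mathcal F$ be a nonempty set of soluble patterns. A *profile* is a function $v:\mathcal F\to\mathbb R$. It is

- *attainable* if some $P$ has $V_P(A)=v(A)$ for all $A\in\mathcal F$;
- *monotone* if $A\preceq B$ implies $v(A)\le v(B)$;
- *strictly monotone* if it is monotone, and $v(A)<v(B)$ whenever $A\preceq B$ and $B\not\preceq A$.

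**Definition 7 (Linked skeleton).** Call a utility node *influenceable* if it has a decision ancestor in $G$. The skeleton is *linked* if any two influenceable utility nodes are joined by a sequence of utility nodes in which consecutive members share a decision ancestor in $G$.

A skeleton with one decision or one utility node is linked. So is that of a finite-horizon Markov decision process, fully or partially observed, since the first action is an ancestor of all later rewards.

**Theorem 3 (Attainable profiles).** *Let $G$ be linked, and let $\mathcal F$ be any nonempty set of soluble patterns. Every attainable profile is monotone, and every strictly monotone profile is attainable. The closure of the set of attainable profiles is the cone of monotone profiles.*

### 4.3 How to Interpret the Criterion

Neither strictness nor linkedness can be dropped.

**Strictness.** Take the skeleton with edges $D_1\to Y\leftarrow\Theta\to U\leftarrow D_2$ and $X\to U$. Consider the patterns
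$$C=(\emptyset,\{X,D_1\}),\qquad B=(\emptyset,\{X,D_1,Y\}),\qquad A=(\{X\},\{X,D_1,Y\}).$$
The procedure ranks them strictly as $C\prec B\prec A$. Let $g(x,d)\ge0$ be the gain from seeing $Y$ at $D_2$ when $X=x$ and $D_1=d$. Then
$$V_P(B)-V_P(C)=\max_d\mathbb E\,g(X,d),\qquad V_P(A)-V_P(C)=\mathbb E\max_d g(X,d).$$
If the first difference vanishes, so does the second. The monotone profile $(0,0,1)$ on $(C,B,A)$ is therefore not attainable, although $(0,\varepsilon,1)$ is for every $0<\varepsilon<1$.

**Linkedness.** If $G$ consists of two disconnected decision problems, then gains in the two problems add. Monotonicity does not imply this identity.

### 4.4 Application to Diminishing Returns

Guarantees for greedy sensor selection usually rely on diminishing returns, which is a linear inequality between four values. Theorem 3 and Farkas' lemma determine when a graph implies such an inequality.

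**Corollary 4.** *Let $G$ be linked. An inequality $\sum_{A\in\mathcal F}a_AV_P(A)\ge0$ holds for every $P$ if and only if it is a nonnegative combination of inequalities $V_P(B)-V_P(A)\ge0$ with $A\preceq B$ in $\mathcal F$.*

Any other such guarantee needs assumptions about the probabilities or the utilities.

## 5 Related Work

### 5.1 Observation and Intervention Incentives

Complete single-decision criteria appear in Everitt et al. (2019, 2021) and, for observations, in Lee and Bareinboim (2020). Lauritzen and Nilsson (2001) showed that nonrequisite links can be pruned from soluble diagrams. Van Merwijk et al. (2022) proved this complete for links from chance nodes. Their criterion applies to an absent link only if adding it leaves the diagram soluble, a condition that Theorem 1 does not need. Carey, Lee and Evans (2024) give partial completeness results for single links in insoluble diagrams. Those results neither contain ours nor follow from them.

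Our construction uses two ideas from this literature. Hiding a secret along a path with colliders is the method of the single-decision proofs. Enforcing an honest report by revealing one indexed entry of a random string is due to van Merwijk et al. We combine these with additive masking over the integers, a standard device in secret sharing. This handles colliders that the better pattern cannot see and that feed different utility nodes.

### 5.2 Comparing Information

Blackwell (1953) ranks experiments with known distributions. Poh and Horvitz (1996) rank observations from the graph, giving sufficient d-separation conditions without a converse.

Kumor, Zhang and Bareinboim (2021) characterize when an imitator with different observations can reproduce an expert's reward distribution from data. The soundness half of Theorem 1 is close to their backward argument and to the elimination method of Shachter (1986). The completeness half differs: it must lower the optimal value of an agent that knows the model, using a sum of local utilities.

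Chen and Waggoner (2016) encode monotone set functions as values of independent signals for one decision. Theorem 3 allows many decisions and takes the causal graph as given.

## 6 Limitations and Future Work

- Completeness assumes that $B$ is soluble. We give no criterion for two arbitrary insoluble patterns.
- The procedure needs some hypothesis on $A$. On $D_1\to U_1\leftarrow D_2\to U_2\leftarrow X$, the patterns $A=(\{X\},\emptyset)$ and $B=(\emptyset,\{D_1\})$ give a gap but always have equal values.
- The constructions can use very large domains. With bounded domains, further inequalities may hold.
- We do not determine which boundary profiles are attainable, or the profiles of unlinked skeletons.

## 7 Conclusions

One backward pass through the graph decides whether one soluble observation pattern can ever beat another. For linked skeletons, the resulting order also determines the possible values of all soluble patterns at once, up to the boundary of a polyhedral cone.

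## A Utility Nodes with Children

If a utility node $U$ has children or is observed, replace it by a chance node $\hat U$ with the same edges, and attach a childless utility node to $\hat U$. All definitions are applied to this split graph.

Every parameterization of the original graph gives one of the split graph with the same values. Conversely, suppose the split graph pays $u(\hat U)$. Let the original node take the real value $u(\hat U)+\xi h(\hat U)$. Here $\xi$ is an independent uniform sign, and $h$ is chosen so that different pairs $(\hat U,\xi)$ give different numbers. Children decode $\hat U$ and ignore $\xi$.

The expected payoff is still $\mathbb E\,u(\hat U)$. A policy gains nothing from the signs, since fixing them turns it into a policy for the split graph. So the two graphs permit the same values for all patterns simultaneously.

## B Proofs

We prove soundness in B.1, completeness in B.2 and B.3, the consequences for single nodes and links in B.4, and Theorem 3 in B.5. Since $D_t$ is the last decision of $G_t$, its descendants there do not depend on the pattern.

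### B.1 Soundness

Suppose stage $t$ reports no gap, and fix a parameterization of $G_t$. Let $F$ be the set of nodes of $S_t$ whose family in $G_t[A]$ meets $K_t$. By screening, $F$ contains no decision. Families are cliques of the moral graph, so each of these families lies in $K_t\cup R_t\cup\{D_t\}$. As $K_t\subseteq F$, we obtain a fact for later use:

$(\dagger)$ *Every directed path in $G_{t-1}[B]$ from a decision to $\bar U_t$ meets $R_t$.*

For values $k,r,d$ of $K_t,R_t,D_t$, put
$$\psi(k,r,d)=\prod_{c\in F}P(c\mid \mathrm{pa}_c).$$
The proper descendants of $D_t$ in $S_t$ lie in $K_t$, because their directed paths to $\mathbf U_t$ avoid $B_t$. Summing them out removes every factor involving $d$. Hence $z(r)=\sum_k\psi(k,r,d)$ does not depend on $d$.

Under any $A$-policy, the joint law of $S_t$ is $\psi$ times a function not involving $k$. Therefore, almost surely,
$$\Pr(K_t=k\mid S_t\setminus K_t)=\psi(k,R_t,D_t)/z(R_t).\tag{1}$$
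Let $q_t(r,d)$ be the mean of $\sum_{U\in\mathbf U_t}U$ under $\psi(\cdot,r,d)/z(r)$, or $0$ if $z(r)=0$. Let $\delta_t(r)$ maximize $q_t(r,\cdot)$.

*Proof of Theorem 1(1).* Define $\bar U_t$, as a function of its parents, by setting $D_t=\delta_t(R_t)$, sampling the proper descendants of $D_t$ in $S_t$, and taking the mean of $\sum_{U\in\mathbf U_t}U$. This parameterizes $G_{t-1}$. Write $V_t$ for values in $G_t$.

A $B$-policy in $G_{t-1}$ extends by $\delta_t$ to a $B$-policy in $G_t$ with the same expected utility. So $V_{t-1}(B)\le V_t(B)$.

For an $A$-policy in $G_t$, equation (1) gives
$$\mathbb E\sum_{U\in\mathbf U_t}U=\mathbb E\,q_t(R_t,D_t)\le\mathbb E\,q_t(R_t,\delta_t(R_t))=\mathbb E\,\bar U_t .$$
The last equality holds because the marginal of (1) on the surviving nodes of $K_t$ does not depend on $D_t$. The other utility nodes do not descend from $D_t$. So $V_t(A)\le V_{t-1}(A)$.

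Since $G_0$ has no decisions, $V_n(A)\le V_0\le V_n(B)$. ∎

The rules $\delta_t$ use only $R_t$, so the proof also shows that $V_P(A)\le V_P(R)$.

### B.2 Supporting Paths

Let $\mathcal D_t$ be the set of decisions that are ancestors of $D_t$ in $G[B]$, including $D_t$. A node is *hidden at $t$* if it lies in no $B_s$ with $D_s\in\mathcal D_t$.

**Definition 8 (Supporting path).** A *supporting path at stage $t$* is a sequence of non-utility nodes $v_0,\dots,v_m$, with $m\ge0$, together with a *target* $U\in\mathbf U_t$, such that

- $v_m$ is a parent of $U$;
- $v_1,\dots,v_m$ are chance nodes hidden at $t$;
- $v_{i-1}$ and $v_i$ lie in the family of a chance node $c_i\in S_t$, for $1\le i\le m$.

**Lemma 5.** *Let $B$ be soluble, and suppose the procedure reaches stage $t$.*

*(a) $B$ is soluble in $G_t$.*

*(b) If there is no gap at $t$, every parent of $\bar U_t$ starts a supporting path at stage $t$.*

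*(c) If there is a gap at $t$, some chance node $o$ hidden at $t$ starts a supporting path at stage $t$ and lies in $A_s$ for some $D_s\in S_t$.*

*Proof.* Part (a) holds for $t=n$. We show that (a) implies (b) and (c), and that it passes to $t-1$ when there is no gap. This is immediate if $\mathbf U_t=\emptyset$, so assume otherwise.

*Step 1: a hidden set.* Let $S^B,K^B$ be the sets of Definition 3 when $B$ is compared with itself at $D_t$ in $G_t$. Then $\mathcal D_t\subseteq S^B$. By (a), $K^B$ contains no decision and no $B$-parent of a decision in $S^B$.

Let $Q$ be the set of nodes reachable from $K^B$ by a directed path of $G_t$ avoiding $B_t$. It contains no decision. If such a path ends in $S^B$, it lies wholly in $S^B$, so $Q\cap S^B=K^B$. Hence all nodes of $Q$ are hidden at $t$.

Let $K'\subseteq K_t$ be the nodes joined to $\mathbf U_t$ by a path inside $Q$ in the moral graph of $S_t$. Let $O$ be the union of the sets $A_s$ with $D_s\in S_t$.

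*Step 2: if $K'$ avoids $O$, then $K_t=K'\subseteq K^B$ and there is no gap.* Take $v\in K'$ and follow a directed path of $G_t[A]$ from $v$ to $\mathbf U_t$. It cannot leave $K'$ by an information link, so it stays in $K'$ until it meets $B_t$ or $\mathbf U_t$. Thus $v\in S^B$, and so $v\in K^B$.

Now let $v\in K'$ lie in the family of $c\in S_t$. Then $c$ is not a decision, and it is $v$ or a child of $v$. Hence $c\in K'\cup B_t\subseteq S^B$. The family of $c$ is therefore a clique in the moral graph of $S^B$ too. Its members outside $B_t\cup\{D_t\}$ lie in $K^B$, and hence in $K'$. This proves $K_t=K'$. That set contains no decision and avoids $O$, so there is no gap.

*Step 3: the paths.* If $K'$ meets $O$, there is a gap. In that case take a shortest moral path inside $K'$ from $O$ to $\mathbf U_t$. Otherwise, take a moral path from a given parent of $\bar U_t$ to $\mathbf U_t$ with all later nodes in $K_t$.

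In either case, no edge of the path comes from the family of a decision. Stop at the first node that is a parent of a node in $\mathbf U_t$. No earlier edge comes from the family of a utility node, so we have a supporting path. This proves (b) and (c).

*Step 4: solubility is inherited.* Suppose there is no gap, and fix $s<t$. Compare $B$ with itself at $D_s$, obtaining sets $S,K$ in $G_t$ and $S^-,K^-$ in $G_{t-1}$. It suffices to show that
$$S^-\setminus\{\bar U_t\}\subseteq S\qquad\text{and}\qquad K^-\setminus\{\bar U_t\}\subseteq K.$$
This is clear if $\bar U_t$ does not descend from $D_s$ in $G_{t-1}[B]$.

If it does, then $D_s\in\mathcal D_t$ by $(\dagger)$. So $\mathbf U_t$ descends from $D_s$ in $G_t[B]$, and $S^B\subseteq S$. The set $K^B$ avoids $B_s\cup\{D_s\}$, which gives $K_t\subseteq K^B\subseteq K$. By Step 2, each node of $R_t$ is adjacent to $K_t$ in the moral graph of $S$.

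Thus all parents of $\bar U_t$ lie in $S$, and those outside $B_s\cup\{D_s\}$ lie in $K$. This gives the first inclusion. Every moral edge of $S^-$ that does not come from the family of $\bar U_t$ is a moral edge of $S$, which gives the second. ∎

The hypothesis on $A$ enters only through the next lemma.

**Lemma 6.** *Let $B$ be soluble, and let $A$ be coordinated or contain $B$. At each stage $t$ that is reached, every decision in $S_t$ is an ancestor of $D_t$ in $G[A]$. Every other node of $S_t$ is an ancestor of $D_t$ in $G[A]$ or an ancestor of $\mathbf U_t$ in $G_t$.*

*Proof.* Consider the last decision, if any, on a directed path of $G_t[A]$ to $\mathbf U_t$. It suffices to show that a decision $D_s$ with a path in $G_t$ to some $U\in\mathbf U_t$ is an ancestor of $D_t$ in $G[A]$.

Suppose $A\supseteq B$. By Lemma 5(a) the path meets $B_t\cup\{D_t\}$, and we are done.

Suppose $A$ is coordinated. We maintain an invariant: for each utility node $U$ of $G_t$, some original utility node $U^\circ$ descends in $G[A]$ from all decisions that are ancestors of $U$ in $G_t$. For original nodes take $U^\circ=U$.

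Given the invariant, $D_s$ and $D_t$ share the descendant $U^\circ$, so coordination gives the claim at stage $t$. The decision ancestors of $\bar U_t$ lie in $S_t$, so they are ancestors of $D_t$ in $G[A]$. We may therefore take $\bar U_t^\circ=U^\circ$ for any $U\in\mathbf U_t$. If $\mathbf U_t$ is empty, then $\bar U_t$ has no parents and any choice works. ∎

### B.3 Completeness

Assume the hypotheses of Theorem 1(2), with a gap at stage $t_0$. We start from a bet that $A$ can win and $B$ cannot. We then rewrite its payoff until the original utility nodes can compute it.

**Registers.** The value of each non-utility node is a tuple of finite-range *registers*, initially empty. A register at a chance node is either an independent *coin*, or a function of existing registers at that node and its parents. A register at a decision is a freely chosen component of the action. It has an *intended value*, computed from the decision's parents in $G[A]$. Together the intended values form an $A$-policy. All utilities are initially zero.

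To *send* a quantity along a directed path of $G[A]$, give each later node a new register with the same range. Chance nodes copy their predecessor, and decisions are intended to. Along a path of $G$, the copy is exact under every policy.

**Terms.** A *term* consists of

- a stage $t$ and a supporting path $v_0,\dots,v_m$ at that stage;
- a real vector $\phi$ that is a function of the action at $D_t$;
- an integer vector $x$, of the same dimension, that is a function of the registers at $v_0$.

Its *payoff* is $\langle\phi,x\rangle$. Below, $e_a$ is the unit vector indexed by a value $a$ in a finite range, and $\mathbf 1$ is the all-ones vector.

**Definition 9 (Completeness construction).** Take $o$ and $D_s$ from Lemma 5(c). Put a uniform sign $\kappa$ at $o$, called the *initial secret*. By Lemma 6, we can send it to $D_{t_0}$ along a path that begins with the information link $o\to D_s$. Call the arriving register $\sigma$. Start with one term, with payoff $\sigma\kappa$, on the supporting path from $o$.

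While an unsettled term remains, apply the matching rule to it. Let $t$ be its stage and $U$ its target.

**Rule 1: $m=0$ and $U$ is an original utility node.** Send $\phi$ from $D_t$ to a parent of $U$ along a path of $G$. Add $\langle\phi,x\rangle$ to $U$. The term is now settled.

**Rule 2: $m=0$ and $U=\bar U_s$ for some $s>t$.** By $(\dagger)$, there is a path in $G$ from $D_t$ to some $r\in R_s$. Hence $D_t\in\mathcal D_s\cap S_s$. Send $\phi$ to $r$ along this path. By Lemma 6 we can also send $\phi$ to $D_s$ in $G[A]$, where it arrives as $\hat\phi$.

Choose $\lambda\ge\max|\langle\hat\phi-\phi,x\rangle|$. Replace the term by two terms at stage $s$, with payoffs
$$\langle\hat\phi,x\rangle\qquad\text{and}\qquad\langle\lambda(e_{\hat\phi}-\mathbf 1),e_\phi\rangle=-\lambda\,[\hat\phi\ne\phi].$$
Their supporting paths start at $v_0$ and $r$, and exist by Lemma 5(b). The first term is the *successor* of the old one.

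**Rule 3: $m\ge1$.** Put a new coin $f$ at $v_1$, uniform on $\{1,\dots,N\}^{\dim x}$, with $N$ specified below. We call $f$ a *mask*. Put the register $y=x-f$ at $c_1$. Replace the term by its *successor* $\langle\phi,f\rangle$ on the path $v_1,\dots,v_m$, together with the following terms at stage $t$.

- **(a)** If $c_1$ is an ancestor in $G_t$ of some $U'\in\mathbf U_t$, send $y$ along a path of $G$ to a parent of $U'$. Add the term $\langle\phi,y\rangle$ on the path of length zero at that parent.
- **(b)** Otherwise, $c_1$ is an ancestor of $D_t$ in $G[A]$, by Lemma 6. Put a new *secret* $\kappa$ at $v_1$: a vector of independent uniform signs indexed by the range of $y$. Put the *tag* $\kappa_y$ at $c_1$. Send $(y,\kappa_y)$ to $D_t$, where it arrives as $(\hat y,\sigma)$. Choose a *weight* $\lambda\ge\max|\langle\phi,\hat y-y\rangle|$. Add the term $\langle\lambda\sigma e_{\hat y},\kappa\rangle$ on $v_1,\dots,v_m$. Also add the term $(\langle\phi,\hat y\rangle-\lambda)\cdot1$ on the path of length zero at $v_m$.

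Give the initial secret weight $1$. When the $j$th mask is created, let $\Lambda$ be the sum of $\lambda\dim\kappa$ over the secrets created so far. Choose a positive integer $N\ge2^{j+3}\Lambda$.

Each rule produces at most three terms. Each has a later stage, or the same stage and a shorter path. So the construction terminates and defines a finite parameterization $P$.

The *line* of a secret $\kappa$ consists of the first term with $x=\kappa$ and its chain of successors.

**Lemma 7 (Secrecy).** *Let $\kappa$ be a secret, and let the masks created along its line have ranges $N_1,\dots,N_k$. Put $\eta=4\dim\kappa\sum_i1/N_i$. Under every $B$-policy,*

- *$\mathbb E[\sigma\kappa]\le\eta$ if $\kappa$ is the initial secret;*
- *$\mathbb E\big[\sigma\kappa_{\hat y}\,[\hat y\ne y]\big]\le\eta$ if $\kappa$ was created by Rule 3(b).*

*Proof.* Let $\kappa$ be created at stage $t$, and call the masks $f_1,\dots,f_k$. Condition on all other coins and on the policy's randomization.

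The stage changes only in Rule 2, which enlarges the set $\mathcal D$. So $\kappa$ and all the $f_i$ sit at nodes hidden at $t$. The only chance registers that read them are the tag, if there is one, and the differences
$$\Delta=(\kappa-f_1,\ f_1-f_2,\ \dots,\ f_{k-1}-f_k).$$
By induction along $G[B]$, every register at an ancestor of $D_t$, apart from $\kappa$ and the $f_i$, is a function of $\Delta$ and the tag. This applies in particular to $\sigma$ and $\hat y$.

We next show that the index $y$ in Rule 3(b) is a function of $\Delta$ alone. Each rule preserves the following property of a term at stage $t$: its $x$ is a function of existing coins and of the action of at most one decision, which lies in $\mathcal D_t$ and is an ancestor of $v_0$ in $G$. The coins entering $y$ predate $\kappa$, so they are fixed. The decision is a proper ancestor of $c_1$, so its action cannot depend on the tag at $c_1$. It is therefore a function of $\Delta$.

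Now replace $\kappa$, both in the tag and in the payoff, by a copy independent of $\Delta$. Extend the functions above arbitrarily where they are undefined. Both expectations become zero. In the second case this is because, given $\Delta$ and $\kappa_y$, every other entry of $\kappa$ is a uniform sign.

It remains to bound the effect of this replacement. The partial sums of $\Delta$ are $\kappa-f_1,\dots,\kappa-f_k$. Given $\kappa$, their coordinates are independent and uniform on intervals of $N_i$ integers. Changing $\kappa$ shifts each interval by at most $2$. So the law of $(\kappa,\Delta)$ is within total variation $\eta/2$ of the product of its marginals. The integrands are bounded by $1$ in absolute value, which proves the lemma. ∎

*Proof of Theorem 1(2).* Track the sum of the payoffs of all terms, settled or not. It starts as $\sigma\kappa$ and ends as the total utility.

Rules 1 and 3(a) leave the sum unchanged. Rule 2 changes it by
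$$\langle\hat\phi-\phi,x\rangle-\lambda[\hat\phi\ne\phi]\le0 .$$
Rule 3(b) changes it by
$$\langle\phi,\hat y-y\rangle+\lambda(\sigma\kappa_{\hat y}-1)\le\lambda\,\sigma\kappa_{\hat y}\,[\hat y\ne y].$$

Under the intended policy, the initial payoff is $1$ and every change is zero. Hence $V_P(A)\ge1$.

Under a $B$-policy, Lemma 7 bounds the expected total utility by the sum of $\lambda\eta$ over all secrets. Each secret predates the masks of its line, so the $j$th mask contributes at most $4\Lambda/N\le2^{-j-1}$ to this sum. Hence $V_P(B)\le1/2$. ∎

### B.4 Intervention Incentives and Single Links

*Proof of Corollary 2.* Apply B.1 with $A=B$. Since $B\supseteq R$, we get $V_P(B)=V_P(R)$ for every $P$. If $X$ has no directed path to a utility node in $G[R]$, then $V_P(R)$ does not depend on the conditional distribution of $X$. So there is no incentive.

Conversely, suppose there is such a path, and put a bit $\xi$ at $X$. If the path lies in $G$, copy $\xi$ along it and pay $\xi$. Otherwise, an initial segment of the path lies in $G$ and ends at some $r\in R_t$. Send $\xi$ to $r$. Run the rules of Definition 9 with $A=B$, starting from the term $1\cdot\xi$ on a supporting path from $r$ at stage $t$.

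By the accounting in B.3, the value is at most $1/2$ when $\xi$ is always $0$, and at least $1$ when $\xi$ is always $1$. These two parameterizations differ only in the conditional distribution of $X$. ∎

**Deleting one link.** We show how the setting of van Merwijk et al. (2022) reduces to Theorem 1. Let $A$ be soluble, let $X\in A_t$ be a chance node, and let $B$ omit $X$ from $A_t$. Compute $R$ by comparing $A$ with itself. If $X\notin R_t$, the link has no value, because $V_P(R)=V_P(A)$.

If $X\in R_t$, delete $D_1,\dots,D_{t-1}$, which amounts to giving each a single action. Then $B$ is soluble: screening at the first decision is automatic, and at later decisions the sets of Definition 3 only shrink.

Now compare $A$ with $B$. By Step 2 of Lemma 5, every node whose family met $K_s$ in the self-comparison has a decision-free path to $A_s\cup\mathbf U_s$. So it remains in $S_s$, for each $s\ge t$. The stages after $t$ therefore run as before, apart from the deleted decisions. At stage $t$, the node $X$ joins $K_t$ and creates a gap. By Theorem 1 the link can have positive value.

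### B.5 Attainable Profiles

Parameterizations $P_1,\dots,P_k$ can be run *side by side*. Every node holds a tuple, and the $j$th coordinates of the non-decision nodes follow $P_j$ with independent randomness. A policy may use all coordinates of the nodes it observes. Write $U^j$ for the payoff of $U$ in coordinate $j$, and put $T_j=\sum_UU^j$. The next lemma shows that a soluble pattern gains nothing by mixing coordinates.

**Lemma 8.** *Let $C$ be soluble. Under any $C$-policy of the combined model, almost surely*
$$T_j\le V_{P_j}(C)+\sum_{t=0}^nZ_{j,t}.$$
*Here each $Z_{j,t}$ has mean zero and is bounded in terms of $P_j$ alone. For fixed $t$, the variables $Z_{1,t},\dots,Z_{k,t}$ are uncorrelated.*

*Proof.* Compare $C$ with itself. By Lemma 5(a) there is no gap. In coordinate $j$, recursively give $\bar U_t$ the payoff
$$\bar U_t^j=\max_dq_t^j(R_t^j,d),$$
with $q^j_t$ as in B.1. By (1) this preserves the value of $C$ in that coordinate's model, since the maximizing rule is available to $C$. Put
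$$Z_{j,t}=\sum_{U\in\mathbf U_t}U^j-q_t^j(R_t^j,D_t^j).$$

In the combined model, $\psi$ is a product over coordinates. By (1), the variables $Z_{1,t},\dots,Z_{k,t}$ are independent with mean zero given $S_t\setminus K_t$. Also,
$$\sum_{U\in\mathbf U_t}U^j\le\bar U_t^j+Z_{j,t}.$$

Summing over stages bounds $T_j$ by $\sum_{t\ge1}Z_{j,t}$ plus the total utility of $G_0$ in coordinate $j$. These last totals are independent across $j$, with means $V_{P_j}(C)$. Let $Z_{j,0}$ be their centered versions. ∎

*Proof of Theorem 3.* Let $\mathcal V$ be the set of attainable profiles and $\overline{\mathcal V}$ its closure. By Theorem 1(1), both consist of monotone profiles. If no utility node is influenceable, all patterns are equivalent and the theorem is trivial. So assume that one is.

*Step 1: sums.* The set $\mathcal V$ is closed under nonnegative scaling and under adding constants. It is also closed under sums. Run two models side by side and let each utility node pay $U^1+U^2$. Lemma 8 bounds the value by the sum of the two values, and separate optimal play attains it. Thus $\mathcal V$ and $\overline{\mathcal V}$ are convex cones.

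*Step 2: capping.* Suppose $A\not\preceq B$ in $\mathcal F$. We construct $g_{A,B}\in\overline{\mathcal V}$ with
$$g_{A,B}\le0,\qquad g_{A,B}(A)=0,\qquad g_{A,B}(B)<0.$$
By Theorem 1(2), choose $P$ with $V_P(A)>V_P(B)$. Let $\mu_U$ be the mean of $U$ under an optimal $A$-policy. Run $k$ copies of $P$ side by side, and let $U$ pay
$$\min\Big(0,\ \frac1k\sum_{j=1}^kU^j-\mu_U\Big).$$
By Lemma 8, the resulting profile $v_k$ satisfies
$$v_k(C)\le\min\big(0,\ V_P(C)-V_P(A)\big)\qquad\text{for all }C\in\mathcal F.$$
Playing the optimal $A$-policy independently in each copy gives $v_k(A)\to0$, by the law of large numbers. The profiles $v_k$ are bounded, and any limit point serves as $g_{A,B}$.

*Step 3: maxima.* We show that $\overline{\mathcal V}$ is closed under finite pointwise maxima. By continuity, it suffices to treat attainable profiles, coming from $P_1,\dots,P_l$. We may assume that uninfluenceable utility nodes pay zero, after moving their constant expectations to an influenceable one.

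Run $k$ copies of each $P_i$ side by side. Add one more coordinate, in which each decision announces an index in $\{1,\dots,l\}$. Send each announcement to a parent of every utility node that descends from that decision in $G$, along a path of $G$.

An influenceable utility node whose announcements all equal $i$ pays its average payoff over the copies of $P_i$. If its announcements conflict, it pays $-L$.

Let $\bar T_i$ be the average total payoff over the copies of $P_i$. If there is no conflict, linkedness forces all influenceable nodes to use the same index. So for large $L$, the total utility never exceeds $\max_i\bar T_i$. By Lemma 8, under any $C$-policy, $\bar T_i$ is at most $V_{P_i}(C)$ plus a variable of $L^2$ norm $O(k^{-1/2})$. The value of $C$ is therefore at most
$$\max_iV_{P_i}(C)+O(k^{-1/2}).$$
Announcing the best index and playing optimally attains $\max_iV_{P_i}(C)$. Letting $k\to\infty$ proves the claim.

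*Step 4: density.* Let $v$ be monotone. For sufficiently large $L$ and every $C\in\mathcal F$,
$$v(C)=\max_{A\in\mathcal F}\Big(v(A)+L\sum_{B\in\mathcal F:\,A\not\preceq B}g_{A,B}(C)\Big).$$
Indeed, the expression for $A=C$ equals $v(C)$. If $A\preceq C$, it is at most $v(A)\le v(C)$. If $A\not\preceq C$, it is at most $v(A)+Lg_{A,C}(C)$, which is below $v(C)$ for large $L$. By Steps 1 to 3, $v\in\overline{\mathcal V}$. So $\overline{\mathcal V}$ is the cone of monotone profiles.

*Step 5: exact attainment.* A convex subset of a finite-dimensional space has the same relative interior as its closure (Rockafellar, 1970, Theorem 6.3). Among the profiles that are constant on equivalence classes of $\preceq$, the strictly monotone ones form an open set. They therefore lie in the relative interior of $\overline{\mathcal V}$, and hence in $\mathcal V$. ∎
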